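# Multi-agent Multi-armed Bandit without Trust: Auditing Hearsay under Heavy-tailed Graphs and Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent bandit of Wang and Xu, $M$ clients meet on a power-law graph of index $\alpha$ that is redrawn every round, rewards have a bounded moment of order $1+\epsilon$, and everybody follows a hub. We ask what regret is possible when the hub need not be believed. Clients witness the current rewards of their neighbors, everything else is hearsay, and any $g$ honest clients must keep learning whatever the others do.

We find the exact coefficient of $\log T$ that this guarantee costs when nobody cheats, for all positive edge probabilities, all $g$ and all $\epsilon>0$. On undirected graphs with Pareto weights, distrust multiplies the regret by a factor of order $1+M^{1-1/\alpha}/g$. When observation is one-way, clients can audit hearsay in secret, and the coefficient is governed by a divergence that measures the difficulty of falsifying spot-checked data. The two tails then interact. For small gaps, auditing is worthless if $\epsilon<1$, gains a bounded factor if $\epsilon=1$, and removes the whole price of distrust if $\epsilon>1$.

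## 1 Introduction

A client facing a multi-armed bandit must pull each suboptimal arm order $\log T$ times in $T$ rounds [2, 3]. Several clients facing the same arms can share this cost. On a fixed connected graph, their total regret needs no factor of $M$ in front of $\log T$ [4, 5]. Results for Erdős–Rényi networks appear in [6].

Wang and Xu [1] introduced a model with heavy tails in both the degrees and the rewards. For homogeneous rewards, they bound the total regret by order
$$M^{1-1/\alpha+\zeta}\sum_k(\rho/\Delta_k)^{1/\epsilon}\log T ,\tag{1.1}$$
where $\rho$ is the moment bound, the $\Delta_k$ are the gaps, and $\zeta>0$ is arbitrarily small. No matching lower bound is given.

Their clients elect a hub from self-reported degrees and adopt its estimates, which arrive through intermediaries. One dishonest client can therefore win the election and mislead everyone. Yet the graph offers a defense. Even the least connected client meets the hub about once in $M^{1-1/\alpha}$ rounds, and so sees a random sample of its rewards at first hand. It could use this sample to check the hub's account of the rest.

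The value of such a check should depend on the reward tail. To shift the mean of bounded data, a liar must change many entries. With heavy tails, it may be enough to conceal a few very large ones.

This leads to our question: *What is the optimal regret if clients do not take hearsay on trust, and how do the tails of the graph and of the rewards determine it?*

### 1.1 Main Contributions

We determine the optimal asymptotic regret among protocols that protect any $g$ honest clients against all the others (Theorem 4.1). The lower bound allows arbitrary messages and shared keys. The matching algorithm does not know the edge probabilities, and it gives every honest client $O(\log T)$ regret under every attack.

On heavy-tailed graphs, the coefficient depends asymptotically on one number: the probability that $g$ of the lightest clients witness a pull of the heaviest (Theorem 5.1). With full trust, the power of $M$ in (1.1) is unnecessary. With no trust, $M^{1-1/\alpha}$ is the optimal power on the graphs of [1].

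We then compute the sharp small-gap value of auditing (Theorem 5.2). With one-way observation and $g=1$, an arm with small gap $\Delta$ costs order
$$\Big(\frac1\Delta+\frac{M^{1-1/\alpha}}{\Delta^{1/\epsilon}}\Big)\log T\qquad\text{for every }\epsilon>0 .$$
For a single agent, moments beyond the second do not improve the order of the regret [8]. Here they do.

Section 2 states the model, and Section 3 develops the tools. Section 4 treats arbitrary networks, Section 5 treats heavy tails, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Problem Formulation

Write $[n]=\{1,\dots,n\}$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$, and let $|\nu|$ be its mass. For a probability measure $F$ and a measure $a$ with $|a|\le1$, let $\mathrm{KL}(F\|a)=F(\log\frac{dF}{da})\ge0$, which is infinite if $F\not\ll a$. We set $0\cdot\infty=0$.

Client $i\in[M]$ has a fixed weight $h_i$. As in [1], put $p_{ii}=1$ and $p_{ij}=\min\{1,h_ih_j/(\theta M)\}$ for $i\ne j$.

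**Assumption 1 (Heavy-tailed graph).** The $h_i$ are i.i.d. copies of $h$, and $\mathbf P(h>x)$ is regularly varying with index $-\alpha<-1$. Moreover, $\theta=\mathbf Eh$ and $c_h:=\operatorname{ess\,inf}h>0$.

Regrets are computed conditionally on the weights. In each round, a fresh matrix $X^t$ is drawn with $X^t_{ij}\sim\mathrm{Bernoulli}(p_{ij})$. We say that $i$ *witnesses* $j$ if $X^t_{ij}=1$. We consider two models.

- **Mutual** ($\leftrightarrow$): $X^t$ is symmetric, with independent entries above the diagonal. This is the graph of [1].
- **One-way** ($\to$): all entries are independent, as when clients overhear broadcasts.

A client's row has the same law in both models. The difference is whether the client knows who is watching it.

**Assumption 2 (Rewards).** Fix $\epsilon,\rho>0$ and put $s=1+\epsilon$. The rewards $r^j_k(t)$ of arm $k\in[K]$ are independent, with a law $F_k$ common to all clients and belonging to
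$$\mathcal C=\{F:\ F(|x-\mu(F)|^{s})\le\rho\},$$
where $\mu(F)$ is the mean of $F$.

Unlike [1], we allow $\epsilon>1$. Let $\mathcal C(u)=\{G\in\mathcal C:\mu(G)\ge u\}$, $\mu^*=\max_k\mu(F_k)$ and $\Delta_k=\mu^*-\mu(F_k)$.

In round $t$, each client $j$ chooses an arm $A_j^t$ and posts an arbitrary message. Then the rewards and $X^t$ are drawn. Client $i$ observes the identity, arm, reward and message of every client that it witnesses. Its regret is $R^i_T=\sum_{t\le T}\Delta_{A^t_i}$. The total regret is $R_T=\sum_iR_T^i$, which is the scale of (1.1). Protocols may depend on $T,M,K,g,\epsilon,\rho$ and the model.

Suppose that only the clients in a set $H$ are certain to follow the protocol. The others form a *coalition*, which knows the instance, pools its observations, and chooses its arms and messages freely. A protocol is **$g$-safe** if, for every instance in $\mathcal C^K$, every $H$ with $|H|=g$, every $i\in H$ and every $\delta>0$,
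$$\sup_{\text{coalition strategies}}\mathbf E R^i_T=o(T^\delta).$$
Thus $g=M$ means full trust, and $g=1$ means none. Our objective is to minimize $\mathbf ER_T$ in the run where everybody is honest, subject to $g$-safety.

The coalition cannot alter a reward that is witnessed directly. If it could, our lower-bound argument would force a factor $M/g$ on every graph, and hubs would be of no use.

## 3 Analyses on Random Graphs and Audits

### 3.1 Witnesses on Heavy-Tailed Graphs

A pull by $j$ is witnessed by some member of $H$ with probability
$$w_j(H)=1-\prod_{i\in H}(1-p_{ij}),$$
which equals $1$ if $j\in H$. Let $j^*$ be a client of largest weight $h_{\max}$, and define
$$\bar w=1-\exp\Big(-\frac{c_h\,g\,h_{\max}}{\theta M}\Big).$$

**Lemma 3.1.** *Under Assumption 1, there are numbers $\eta_M\ge 0$, depending only on the weights and tending to $0$ almost surely, such that the following hold for every $g\in[M]$.*

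*(a) $w_{j^*}(H)\ge\bar w$ for every $H$ of size $g$.*

*(b) For some random set $H$ of size $g$, $\mathbf E_H\,w_j(H)\le(1+\eta_M)\bar w$ for every $j$.*

### 3.2 Auditing a Log

Suppose that a client draws samples from $G$ and publishes a log of them. Each sample is witnessed with probability $w$. The client wants the witnessed entries to look like $Q_1$ and the others like $Q_0$.

If it knows which entries were witnessed, it can rewrite the rest at no risk. Otherwise it must choose a law $b$ for the log, of which a part $a\le G$ is truthful, and hope that no forgery was seen. This suggests the definitions
$$D^{\leftrightarrow}_w(Q_1,Q_0;G)=w\,\mathrm{KL}(Q_1\|G),$$
$$D^{\to}_w(Q_1,Q_0;G)=\inf_{\substack{0\le a\le G,\ a\le b\\|b|=1}}\big\{w\,\mathrm{KL}(Q_1\|a)+(1-w)\,\mathrm{KL}(Q_0\|b)\big\}.$$
Since $a\le G$, we have $D^\leftrightarrow_w\le D^\to_w$. We omit the superscript when a statement holds in both models. Put
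$$D_w(F,G)=D_w(F,F;G),\qquad J_w(F,u)=\inf_{G\in\mathcal C(u)}D_w(F,G).$$
We call $D_w^\to$ the *audit divergence*. In both models, $J_1$ is the usual $\mathrm{KL}_{\inf}$ [3, 9].

**Lemma 3.2.** *For $w\in(0,1]$, we have $w\,\mathrm{KL}(F\|G)\le D_w(F,G)\le\mathrm{KL}(F\|G)$. As a function of $w$, $D_w(F,G)$ is concave and nondecreasing, and $D_w(F,G)/w$ is nonincreasing. If $F\in\mathcal C$ and $u>\mu(F)$, then $0<J_1(F,u)<\infty$.*

Consider a log $y_1,\dots,y_n$ with witness flags $B_1,\dots,B_n\in\{0,1\}$. Its *summary* is $(\hat w,Q_1,Q_0)$, where $\hat w$ is the mean flag and $Q_\beta$ is the empirical law of the entries with flag $\beta$. If there are no such entries, $Q_\beta$ is arbitrary.

**Lemma 3.3 (Soundness).** *For $j\in[M]$ and $t\le n_1$, let $x_{j,t}$ be i.i.d. with law $G$ on a set of $d$ points, and let $y_{j,t}$ be arbitrary random points of that set. Let $B_{j,t}\sim\mathrm{Bernoulli}(w_j)$ be independent of each other and of $(x,y)$. Let $n_j\in[n_1]$ be arbitrary random lengths, and let $(\hat w_j,Q_{j,1},Q_{j,0})$ summarize $(y_{j,t},B_{j,t})_{t\le n_j}$. Then the event*
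$$y_{j,t}=x_{j,t}\ \text{ whenever } t\le n_j\text{ and }B_{j,t}=1,\qquad\text{and}\qquad\sum_jn_jD^\to_{\hat w_j}(Q_{j,1},Q_{j,0};G)\ge\tau$$
*has probability at most $(n_1+1)^{2Md^2}e^{-\tau}$.*

**Remark 1 (The best lie).** Suppose that $w<1$ and $\mathrm{KL}(F\|G)<\infty$. Let $\lambda$ be the density, relative to $F$, of the absolutely continuous part of $G$. Pointwise minimization with a Lagrange multiplier shows that an optimal $b$ in $D_w^\to(F,G)$ has density $\lambda$ clipped to an interval $[(1-w)c,c]$, where $c$ makes $|b|=1$. Clipped likelihood ratios go back to Huber [12]. We do not use this formula below.

## 4 Arbitrary Networks

In this section the $p_{ij}$ are any positive probabilities with $p_{ii}=1$, symmetric in the mutual model.

### 4.1 Algorithm

Our algorithm, HT-AUDIT, uses the estimate, explore, test and fall back scheme of asymptotically optimal single-agent algorithms such as [13]. The new elements are the test and the order of disclosure: logs are fixed before anyone reveals what was witnessed.

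Put
$$L=\log T,\qquad \ell=\lceil\log L\rceil,\qquad n_0=\lceil\sqrt L\,\rceil,\qquad n_1=\lceil\ell L\rceil.$$
Rewards are rounded to the nearest point of $[-\ell,\ell]\cap\ell^{-1}\mathbb Z$, a grid of $d=2\ell^2+1$ points. A tilde denotes the law after rounding. Let $\tau=L+2Md^2\log(n_1+1)=(1+o(1))L$. For lengths $n=(n_j)_j$ and summaries $\mathcal S=(\hat w_j,Q_{j,1},Q_{j,0})_j$ on the grid, define the score
$$Z(n,\mathcal S,u)=\inf_{G\in\mathcal C(u)}\sum_jn_jD_{\hat w_j}(Q_{j,1},Q_{j,0};\tilde G).$$

We use two facts from [8], applied with the second moment if $\epsilon>1$.

- For some $c_0=c_0(\epsilon,\rho)$, the median of means of $n\ge c_0\log(2/\delta)$ samples from a law in $\mathcal C$ has error at most $c_0(\log(2/\delta)/n)^{\min\{\epsilon/s,1/2\}}$, with probability at least $1-\delta$.
- Robust UCB has expected regret $O(\log T)$ on every instance in $\mathcal C^K$.

In each stage below, a client repeats one message and keeps the first message that it receives from each sender.

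**Burn-in.** Client $i$ pulls each arm $n_0$ times. It records the empirical laws $\hat F_{i,k}$ of the rounded rewards and the frequency $\hat p_{ij}$ with which it witnesses each $j$. Its *candidate* $\hat k_i$ is the arm with the largest median of means, computed with $\delta=1/L$. From now on, it pulls $\hat k_i$ unless stated otherwise.

From its next $n_1$ rewards, it computes a lower confidence bound $u_i$. With probability at least $1-1/T$, this satisfies $0\le\mu(F_{\hat k_i})-u_i\le r_T$, for a deterministic $r_T\to0$.

**Planning** ($n_1$ rounds). Client $i$ posts $u_i$, $(\hat p_{ij})_j$ and $(\hat F_{i,k})_k$. Let $\hat w_j(H)$ be $w_j(H)$ computed from $\hat p$. Call $n\in\{n_0,\dots,n_1\}^M$ *sufficient* for arm $k$ if $Z(n,\mathcal S,\min_iu_i)\ge\tau$ for every $H$ of size $g$ and every $\mathcal S$ satisfying
$$|\hat w_j-\hat w_j(H)|\le2/\ell,\qquad\|Q_{j,\beta}-\hat F_{1,k}\|_1\le2/\ell\qquad\text{for all }j,\beta.\tag{4.1}$$
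Each client computes the sufficient vector $n^k$ of least sum, breaking ties lexicographically. If none exists, or if a message is missing or malformed, it takes $n^k=(n_0,\dots,n_0)$.

**Exploration** ($MK$ slots of $n_1$ rounds, without messages). In slot $(j,k)$, client $j$ pulls arm $k$ during the first $\min\{n^k_j,\lceil2ML/\hat J_{j,k}\rceil\}$ rounds, where
$$\hat J_{j,k}=\inf\big\{\mathrm{KL}(Q\|\tilde G):\ \|Q-\hat F_{j,k}\|_1\le1/\ell,\ G\in\mathcal C(u_j)\big\}$$
and $Q$ ranges over laws on the grid. This cap uses only the client's own data, and it protects the client against an inflated plan.

**Logs** ($n_1$ rounds). Each client posts its own rounded exploration rewards, and nothing else.

**Testimony** ($n_1$ rounds). Each client posts all the pulls that it witnessed during exploration, including its own.

**Decision.** Client $i$ runs one test for each $k\ne\hat k_i$ and each $H\ni i$ of size $g$. For each $j$, it considers the first $n_j^k$ rounds of slot $(j,k)$, and flags those in which some member of $H$ testifies to having witnessed $j$. The test passes if all of the following hold.

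1. No required message is missing or malformed.
2. In these rounds, all testimony from $H$ about $j$ shows arm $k$ and, after rounding, the logged reward.
3. The summaries $\mathcal S$ of the flagged logs satisfy $Z(n^k,\mathcal S,u_i)\ge\tau$.

If every test passes, the client pulls $\hat k_i$ until time $T$. Otherwise it runs a fresh copy of Robust UCB on its own rewards.

### 4.2 Regret Analyses

For each suboptimal arm $k$, define
$$V_k=\sup_{\pi}\ \min_{|H|=g}\ \inf_{G\in\mathcal C(\mu^*)}\ \sum_j\pi_jD_{w_j(H)}(F_k,G),\qquad\qquad C_g=\sum_{k:\Delta_k>0}\frac{\Delta_k}{V_k},$$
where $\pi$ ranges over probability vectors on $[M]$. By Lemma 3.2 and the choice of uniform $\pi$,
$$J_1(F_k,\mu^*)/M\le V_k\le J_1(F_k,\mu^*).\tag{4.2}$$

**Theorem 4.1.** *Let Assumption 2 hold, and fix $g\in[M]$ and either model.*

*(a) Every $g$-safe protocol satisfies $\liminf_{T\to\infty}\mathbf ER_T/\log T\ge C_g$ in the honest run. This holds even if the clients know $(p_{ij})$ and have correlated random seeds.*

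*(b) HT-AUDIT is $g$-safe, and each honest client has expected regret $O(\log T)$, uniformly over coalition strategies. If the optimal arm is unique, then $\mathbf ER_T/\log T\to C_g$ in the honest run.*

*Proof Sketch.* For (a), make arm $k$ optimal with law $G$, and let the coalition run the protocol on forged rewards. Each pull by $j$ then separates this world from the honest one by only $D_{w_j(H)}(F_k,G)$. For (b), one of the sets that a client tests is the true honest set, and Lemma 3.3 applies to it. A compactness argument shows that the plan is asymptotically optimal. ∎

**Remark 2 (Special cases).** With full trust, $C_M=\sum_k\Delta_k/J_1(F_k,\mu^*)$ is the single-agent constant. In the mutual model, $C_g=\gamma_gC_M$, where
$$\gamma_g=\min\Big\{\textstyle\sum_jx_j:\ x\ge0,\ \sum_jx_jw_j(H)\ge1\text{ whenever }|H|=g\Big\}.$$
For $g=1$, testimony need not be posted, and no client ever relays another client's reward.

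**Comparison with existing work.** The closest work is that of Kolla, Jagannathan and Gopalan [7]. Their clients see their neighbors' pulls on a fixed graph, and their *individual consistency* is essentially $1$-safety without messages. For such policies, under an additional non-altruism condition, they show that each client needs the Lai–Robbins number of observations. Their low-regret policy follows a leader and gives up individual consistency. The mutual case of (a) with $g=1$ extends their argument, and $\gamma_1$ is a fractional domination program of the kind used for side observations in [14].

The protocols of [1, 4, 5, 6, 10] assume that all clients are honest. Work on malicious or corrupted agents, such as [15, 16], gives order bounds in other models. The exact heavy-tailed constant of [9] concerns one agent and a raw moment bound. To our knowledge, the audit divergence and the exact constants $C_g$ are new.

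## 5 Heavy-Tailed Graphs and Rewards

### 5.1 The Tail of the Graph

Choose $\kappa_M=M^{1/\alpha+o(1)}$ so that $M\,\mathbf P(h>\kappa_M)\to1$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. In both models, simultaneously for all instances and all $g$,*
$$\frac1{1+\eta_M}\sum_{k:\Delta_k>0}\frac{\Delta_k}{J_{\bar w}(F_k,\mu^*)}\ \le\ C_g\ \le\ \sum_{k:\Delta_k>0}\frac{\Delta_k}{J_{\bar w}(F_k,\mu^*)} .$$
*Suppose that some arm is suboptimal, and let $M\to\infty$. If $g\kappa_M/M\to\infty$, then $C_g/C_M\to1$ in probability. If $g\kappa_M/M\to0$, then in the mutual model*
$$\frac{g\kappa_M}{M}\cdot\frac{C_g}{C_M}\ \Rightarrow\ \frac{\theta}{c_h}\,\mathsf E^{1/\alpha},\qquad \mathsf E\sim\mathrm{Exp}(1).$$

*Proof Sketch.* For the upper bound, let the hub do all the exploring. For the lower bound, use the random set in Lemma 3.1(b) and the concavity of $D_w$. ∎

Thus safety is asymptotically free once many more than $M/\kappa_M\approx M^{1-1/\alpha}$ clients are honest, although they may be a vanishing minority. With bounded weights, by contrast, averaging the constraints in Remark 2 over $H$ shows that $\gamma_g$ has order $M/g$.

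### 5.2 The Tail of the Rewards

Fix a law $F$ strictly inside the class, meaning that
$$\rho_F:=\rho-F(|x-\mu(F)|^s)>0.$$
Let $\sigma^2$ be the variance of $F$ if $\epsilon\ge1$, and set $\sigma=0$ if $\epsilon<1$. Define
$$\Phi_w(\Delta)=\min_{\substack{u+v=\Delta\\u,v\ge0}}\Big\{\frac{u^2}{2\sigma^2}+w\,\rho_F^{-1/\epsilon}\,v^{1+1/\epsilon}\Big\}.$$
When $\sigma=0$, we force $u=0$ and omit the first term.

**Theorem 5.2.** *As $\Delta\downarrow0$, uniformly in $w\in(0,1]$,*
$$J^\to_w(F,\mu(F)+\Delta)=(1+o(1))\,\Phi_w(\Delta).$$
*In particular, $J^\leftrightarrow_w(F,\mu(F)+\Delta)=(1+o(1))\,w\,\Phi_1(\Delta)$.*

*Proof Sketch.* A mean can be raised by tilting the bulk of the law, or by adding rare large rewards. Concealing a tilt takes so many lies that the liar does better to rely on luck, at a cost that carries no factor $w$. Rare large rewards can be replaced in the log, and the liar is caught only if one of them was witnessed. Explicit test functions show that nothing does better than a mixture of these two strategies. ∎

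The two theorems are uniform in the instance and in $w$, respectively, so they can be combined. Put $W=1/\bar w$, which is $M^{1-1/\alpha+o(1)}$ in probability when $g=1$. As $M\to\infty$ and $\Delta\to0$, an arm with law $F$ and gap $\Delta$ contributes the following amount to $C_g$.

| | Full trust | Mutual | One-way |
|---|---|---|---|
| $\epsilon<1$ | $(\rho_F/\Delta)^{1/\epsilon}$ | $W(\rho_F/\Delta)^{1/\epsilon}$ | $W(\rho_F/\Delta)^{1/\epsilon}$ |
| $\epsilon=1$ | $(2\sigma^2+\rho_F)/\Delta$ | $W(2\sigma^2+\rho_F)/\Delta$ | $(2\sigma^2+W\rho_F)/\Delta$ |
| $\epsilon>1$, $\sigma>0$ | $2\sigma^2/\Delta$ | $2W\sigma^2/\Delta$ | $\Delta/\Phi_{\bar w}(\Delta)$ |

Every entry is exact up to a factor $1+o(1)$. The last entry has order $\sigma^2/\Delta+W(\rho_F/\Delta)^{1/\epsilon}$. It is asymptotic to the full-trust value $2\sigma^2/\Delta$ when $W\Delta^{1-1/\epsilon}\to0$.

**Remark 3 (Comparison with (1.1)).** For $g=1$ and $\epsilon\le1$, the one-way and mutual columns both have the form of (1.1), with $M^{1-1/\alpha+\zeta}$ replaced by $W$. This rate can therefore be achieved while trusting nobody. Under that requirement it cannot be improved, even by secret audits.

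**Comparison with existing work.** Checking a report can be cheaper than estimating from scratch. In election audits, comparing sampled ballots with reported records takes order $1/\Delta$ ballots, while polling takes order $1/\Delta^2$ [11]. Related savings from untrusted provers appear in [17, 18]. Rare, large lies are also the theme of [19], which concerns robot teams. The split into a Gaussian part and a jump part follows the pattern of the Fuk–Nagaev inequality [20].

Theorem 5.2 shows that the witness probability multiplies the jump part alone, and it gives the sharp constants. The bulk of a distribution can be learned from audited hearsay, but its tail has to be seen.

## 6 Conclusion and Future Work

We have determined the asymptotic price of distrust for cooperative bandits on resampled graphs. The tail of the graph sets its size, and the tail of the rewards decides whether auditing can avoid it.

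Our results concern the coefficient of $\log T$, with $T\to\infty$ taken first. We have not optimized the lower-order terms, which grow with $M$, and the planning and testing steps are not computationally efficient. Finite-time rates, the optimal constant under an actual attack, and heterogeneous rewards remain open.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

Put $z=c_hh_{\max}/(\theta M)$, so that $\bar w=1-e^{-gz}$. Since $h$ is unbounded with finite mean, $z\to0$ and $Mz\to\infty$ almost surely.

Part (a) follows from $1-p_{ij^*}\le\max\{0,1-z\}\le e^{-z}$.

For (b), fix $\xi\in(0,1/2)$. It suffices to obtain the factor $1+3\xi$ for all large $M$ and all $g$. If $gz\ge\log(1/\xi)$, then $(1+3\xi)\bar w\ge1$, and any $H$ works.

Otherwise $g=o(M)$ uniformly, and $gz\le C_\xi\bar w$ for a constant $C_\xi$. By the law of large numbers, the set $S=\{i:h_i\le(1+\xi)c_h\}$ eventually has at least $\beta M$ members, for some constant $\beta>0$. For $i\in S\setminus\{j\}$ and large $M$,
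$$p_{ij}\le(1+\xi)z\le1-e^{-(1+2\xi)z}.$$
Let $H$ be a uniform $g$-subset of $S$. Then
$$\mathbf E_Hw_j(H)\le\frac g{\beta M}+1-e^{-(1+2\xi)gz}\le\Big(\frac{C_\xi}{\beta Mz}+1+2\xi\Big)\bar w .$$
The first term in parentheses tends to $0$. ∎

### A.2 Semicontinuity and Proof of Lemma 3.2

**Lemma A.1.** *Fix $F\in\mathcal C$, a nonzero $x\in[0,\infty)^M$, and $w\in(0,1]^M$. Along a sequence $T\to\infty$, suppose that $u_T\to u$, and that the summaries $\mathcal S_T$ satisfy $\hat w_j\to w_j$ and $Q_{j,1},Q_{j,0}\to F$ weakly. Then*
$$\liminf Z(x,\mathcal S_T,u_T)\ge\inf_{G\in\mathcal C(u)}\sum_jx_jD_{w_j}(F,G).$$

*Proof.* We treat the one-way model. For the mutual model, take $a_{j,T}=\tilde G_T$ and omit the terms involving $b$.

Assume that the lower limit is finite, and pass to a subsequence that attains it. Choose $G_T\in\mathcal C(u_T)$ and pairs $(a_{j,T},b_{j,T})$ that attain $Z$ up to $o(1)$. Along a further subsequence, these measures converge weakly on the compact space $[-\infty,\infty]$, to $G$, $a_j$ and $b_j$.

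The rounding maps converge uniformly to the identity on this space, so $\tilde G_T\to G$ as well. Hence $a_j\le G$ and $a_j\le b_j$. The formula
$$\mathrm{KL}(Q\|a)=\sup_{f\text{ continuous}}\{Q(f)+1-a(e^f)\}$$
shows that KL is jointly lower semicontinuous. The lower limit is therefore at least
$$\sum_jx_j\big[w_j\mathrm{KL}(F\|a_j)+(1-w_j)\mathrm{KL}(F\|b_j)\big].$$

If the means of $G_T$ were unbounded, the central moment bound would give $G=\delta_{+\infty}$, and this sum would be infinite. So the means, and hence the $s$-th moments, are bounded. It follows that $G$ lives on $\mathbb R$, that the means converge by uniform integrability, and that $G\in\mathcal C(u)$ by Fatou's lemma.

Finally, move any mass of $b_j$ at $\pm\infty$ to $0$. This preserves $a_j\le b_j$ and does not increase the sum. ∎

*Proof of Lemma 3.2.* The lower bound on $D_w$ follows from $a\le G$, and the upper bound from the choice $a=b=G$.

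If $\mathrm{KL}(F\|G)=\infty$, then $D_w=\infty$ for all $w>0$. Otherwise, $D_w$ is an infimum of affine functions of $w$ with nonnegative intercepts. Their slopes are nonnegative because $a\le b$. This gives the claims about $w$.

For small $t>0$, the law $tF+(1-t)\delta_{u+1}$ belongs to $\mathcal C(u)$, so $J_1(F,u)\le\log(1/t)<\infty$. The compactness argument above, without rounding, shows that the infimum defining $J_1(F,u)$ is attained. The minimizer differs from $F$, so $J_1(F,u)>0$. ∎

### A.3 Proof of Lemma 3.3

We use the method of types [21]. For each $j$, fix the counts of the triples $(x_{j,t},y_{j,t},B_{j,t})$ with $t\le n_j$. This also fixes $n_j$. There are at most $(n_1+1)^{2Md^2}$ such arrays. It suffices to show that each array compatible with the event has probability at most $e^{-\tau}$.

Let $N_j$ be the joint law given by the counts, with undefined conditional laws chosen arbitrarily. Write $w_j(1)=w_j$ and $w_j(0)=1-w_j$, and put
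$$\Lambda=\prod_j\prod_{t\le n_j}\frac{N_j(x_{j,t})}{G(x_{j,t})}\cdot\frac{N_j(B_{j,t}\mid x_{j,t},y_{j,t})}{w_j(B_{j,t})}.$$
Integrating first over $B$ and then over $x$ gives $\mathbf E\Lambda\le1$. When the fixed counts occur, $\log\Lambda=\sum_jn_j\mathcal K_j$, where
$$\mathcal K_j=\sum_{x,y,\beta}N_j(x,y,\beta)\log\frac{N_j(x,y,\beta)}{G(x)\,N_j(y\mid x)\,w_j(\beta)}.$$
By Markov's inequality, the array has probability at most $\exp(-\sum_jn_j\mathcal K_j)$.

Fix $j$ and drop it from the notation. Define
$$a(y)=G(y)N(y\mid x=y),\qquad b(y)=\sum_xG(x)N(y\mid x).$$
Then $a\le G$, $a\le b$ and $|b|=1$. In a compatible array, $\beta=1$ forces $x=y$. The terms of $\mathcal K$ with $\beta=1$ therefore sum to
$$\hat w\log\frac{\hat w}{w}+\hat w\,\mathrm{KL}(Q_1\|a).$$
By the log-sum inequality in $x$, the terms with $\beta=0$ sum to at least
$$(1-\hat w)\log\frac{1-\hat w}{1-w}+(1-\hat w)\,\mathrm{KL}(Q_0\|b).$$
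The two logarithmic terms form a binary divergence, which is nonnegative. Hence $\mathcal K\ge D^\to_{\hat w}(Q_1,Q_0;G)$, and so $\sum_jn_j\mathcal K_j\ge\tau$. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 4.1(a)

Let $n_{j,k}(T)$ count the pulls of arm $k$ by client $j$. We may assume that the lower limit is finite. Pass to a subsequence that attains it, along which $\mathbf En_{j,k}(T)/\log T\to x_{j,k}$ for every $j$ and every suboptimal $k$.

Fix such an arm $k$ and a set $H$ of size $g$, and write $w_j=w_j(H)$. Fix $G\in\mathcal C$ with $\mu(G)>\mu^*$ and $\mathrm{KL}(F_k\|G)<\infty$. Let $P$ be the law of the transcript (seeds, graphs and rewards) in the honest run.

**The attack.** Consider a second world in which arm $k$ has law $G$. The coalition $[M]\setminus H$ follows the protocol, except that it acts on *official* rewards. These equal the true rewards, apart from pulls of arm $k$ by coalition members $j$, which are handled as follows.

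- *Mutual model.* Client $j$ sees whether a member of $H$ witnessed the pull. If not, the official reward is a fresh draw from $F_k$. Put $a_j=G$ and $b_j=F_k$.
- *One-way model.* Choose $(a_j,b_j)$ attaining $D^\to_{w_j}(F_k,G)$ up to $\xi>0$. Keep a true reward $x$ with probability $\frac{da_j}{dG}(x)$. Otherwise *forge* the official reward by drawing it from $(b_j-a_j)/(1-|a_j|)$. Call the run *exposed* if a member of $H$ witnesses a forged pull.

For $j\in H$, put $a_j=b_j=G$. Let $P'$ be the law of the official transcript restricted to unexposed runs, which is a sub-probability measure.

Until exposure, every client acts on the official transcript exactly as it would under $P$. Thus $P$ and $P'$ are built from the same kernels, except for the rewards of arm $k$. Given the graph, such a reward has kernel $a_j$ under $P'$ if $H$ witnesses it, and kernel $b_j$ otherwise. Arms are chosen before the graph is drawn, so the chain rule gives
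$$\mathrm{KL}(P\|P')\le\sum_j\mathbf En_{j,k}(T)\,\big(D_{w_j}(F_k,G)+\xi\big).$$

**Change of measure.** Fix $i\in H$, and let $E=\{n_{i,k}(T)\le T/2\}$. Safety in the honest run gives $P(E)\to1$. In the second world, $k$ is the unique optimal arm, so safety gives $P'(E)\le T^{-1+o(1)}$. By the log-sum inequality,
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2\ge(1-o(1))\log T.$$
Letting $T\to\infty$ and then $\xi\to0$ yields
$$\sum_jx_{j,k}D_{w_j(H)}(F_k,G)\ge1.\tag{B.1}$$

**Extension to all of $\mathcal C(\mu^*)$.** Some $G$ of the above kind exists by Lemma 3.2, so $(x_{j,k})_j\ne0$. Hence (B.1) also holds when $\mathrm{KL}(F_k\|G)=\infty$.

Suppose next that $\mu(G)=\mu^*$. Choose $\delta>0$ with $(\rho^{1/s}+\delta)^s+\delta^s\le2\rho$, and put $G_t=(1-t)G+t\delta_{\mu^*+\delta}$ for $t\in(0,1)$. Its mean exceeds $\mu^*$. By Minkowski's inequality and convexity, its central moment is at most
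$$(1-t)(\rho^{1/s}+t\delta)^s+t\delta^s\le\rho.$$
Replacing $a$ by $(1-t)a$ shows that $D_w(F_k,G_t)\le D_w(F_k,G)-\log(1-t)$. Applying (B.1) to $G_t$ and letting $t\to0$ proves (B.1) for $G$.

Taking $\pi_j$ proportional to $x_{j,k}$ now gives $\sum_jx_{j,k}\ge1/V_k$. Multiply by $\Delta_k$ and sum over $k$. ∎

### B.2 Proof of Theorem 4.1(b)

Constants in this proof may depend on the instance, on $M$ and on $(p_{ij})$. The decision is made after $O(n_1)=O(\ell L)$ rounds.

**Step 1: the burn-in is accurate.** Let $\mathcal E_i$ be the event that $\hat k_i$ is optimal, that $\mu^*-r_T\le u_i\le\mu^*$, and that
$$\|\hat F_{i,k}-\tilde F_k\|_1\le1/\ell,\qquad|\hat p_{ij}-p_{ij}|\le1/(M\ell)\qquad\text{for all }k,j.$$
The coalition has no influence on this event. The empirical law of $n$ samples on $d$ points has expected $\ell^1$ error at most $\sqrt{d/n}$. Markov's inequality and the median-of-means bound therefore give
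$$\mathbf P(\mathcal E_i^c)=O(\ell^2L^{-1/4})=o(1/\ell).$$

On $\mathcal E_i$, for each suboptimal $k$ and all large $T$,
$$\tfrac12J_1(F_k,\mu^*)\le\hat J_{i,k}\le J_1(F_k,\mu^*).\tag{B.2}$$
The left inequality is Lemma A.1 with one nonzero $x_j$ and $w_j=1$. The right inequality follows by taking $Q=\tilde F_k$ and applying data processing.

**Step 2: wrong commitments are rare.** Let $H\ni i$ be an honest set of size $g$, and fix an optimal arm $k^*$. Suppose that $i$ commits to a suboptimal arm. Outside an event of probability $1/T$, we have $u_i\le\mu(F_{\hat k_i})<\mu^*$, and so $F_{k^*}\in\mathcal C(u_i)$.

The test for $(k^*,H)$ has passed, and the testimony of $H$ is truthful. Let $x_{j,t}$ be the rounded reward of arm $k^*$ for client $j$ in round $t$ of slot $(j,k^*)$, whether or not that arm is pulled. Let $y_{j,t}$ be the log entry kept by $i$, with missing entries set to $0$. The flags $B_{j,t}$ are independent Bernoulli$(w_j(H))$ variables, because distinct slots occupy distinct rounds. The event of Lemma 3.3 then holds with $G=\tilde F_{k^*}$.

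We must check the independence hypothesis of that lemma. In the one-way model, let $U$ consist of the rows of $X^t$ that belong to members of $H$, over all exploration rounds. Until the log stage ends, the arms and messages of these members depend only on their own rewards and on what they knew before exploration. The coalition does not observe $U$. By induction over rounds, nothing pulled or posted by the end of the log stage depends on $U$. Hence $(x,y)$ is independent of the flags, which are functions of $U$.

In the mutual model, the score depends only on the flagged entries, and these equal the true values. We therefore apply the lemma with $y=x$ and use $D^\leftrightarrow\le D^\to$.

In both models, the lemma bounds the probability by $1/T$. A wrong commitment thus has probability at most $2/T$.

**Step 3: safety.** The first $Kn_0$ rounds cost client $i$ regret $O(n_0)$. On $\mathcal E_i$, its only further regret before the decision comes from exploration, and this is $O(L)$ by the cap and (B.2). The event $\mathcal E_i^c$ contributes $O(\ell L)\cdot o(1/\ell)=o(L)$. Wrong commitments contribute $O(1)$, and Robust UCB contributes $O(L)$. All these bounds are uniform over coalition strategies.

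**Step 4: the plan in the honest run.** Assume from now on that the optimal arm is unique and that everybody is honest. Let $\mathcal G$ be the event that all the $\mathcal E_i$ hold and that every client hears every other client during planning. Then $\mathbf P(\mathcal G^c)=o(1/\ell)$. On $\mathcal G$, all clients have the same candidate and the same plan, and $|\hat w_j(H)-w_j(H)|\le1/\ell$.

Fix a suboptimal $k$ and $\xi\in(0,1/4)$. By the definition of $V_k$, there is $x\ge0$ with $\sum_jx_j=(1+\xi)^2/V_k$ such that
$$\sum_jx_jD_{w_j(H)}(F_k,G)\ge1+\xi\qquad\text{for all }H\text{ of size }g\text{ and all }G\in\mathcal C(\mu^*).$$
We claim that, for large $T$, the vector $n_j=\max\{n_0,\lceil Lx_j\rceil\}$ is sufficient on every outcome in $\mathcal G$.

Suppose not. Then there are a fixed $H$, a sequence $T\to\infty$, outcomes in $\mathcal G$, and summaries $\mathcal S_T$ satisfying (4.1), such that
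$$Z(x,\mathcal S_T,\min_iu_i)\le Z(n,\mathcal S_T,\min_iu_i)/L<\tau/L\to1.$$
These summaries converge to $(w_j(H),F_k,F_k)_j$, and $\min_iu_i\to\mu^*$. This contradicts Lemma A.1, and the claim follows.

Consequently, on $\mathcal G$, the plan $n^k$ is sufficient and
$$\sum_jn^k_j\le\big((1+\xi)^2/V_k+o(1)\big)L.$$
By (4.2) and (B.2), every cap is at least $2L/V_k$. So no cap binds for a suboptimal arm.

**Step 5: the tests pass.** Condition on the history before exploration, with $\mathcal G$ holding. Since $n^k_j\ge n_0$, the estimate used in Step 1 applies again. With probability $1-o(1)$, uniformly in this history, the following hold in every test:

- all logs and testimony are received;
- $|\hat w_j-w_j(H)|\le1/\ell$;
- $\|Q_{j,\beta}-\tilde F_k\|_1\le1/\ell$.

If $w_j(H)=1$, then $Q_{j,0}$ has weight zero, and we take it to be $\tilde F_k$. The summaries then satisfy (4.1). Since $Z$ is nondecreasing in $u$ and the plan is sufficient, every test passes.

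It remains to add up the regret. The burn-in and the event $\mathcal G^c$ cost $o(L)$ before the decision. On $\mathcal G$, exploration costs at most $((1+\xi)^2C_g+o(1))L$. Robust UCB runs on fresh rewards and is invoked with probability $o(1)$, so it costs $o(L)$. Wrong commitments cost $O(1)$. Let $\xi\to0$ and combine with part (a). ∎

### B.3 Proof of Theorem 5.1

Taking $\pi=\delta_{j^*}$ and using Lemmas 3.1(a) and 3.2 gives $V_k\ge J_{\bar w}(F_k,\mu^*)$.

Conversely, take the random set $H$ of Lemma 3.1(b). For any $\pi$ and $G$, Lemma 3.2 and Jensen's inequality give
$$\min_H\sum_j\pi_jD_{w_j(H)}(F_k,G)\le\sum_j\pi_jD_{\mathbf E_Hw_j(H)}(F_k,G)\le(1+\eta_M)D_{\bar w}(F_k,G).$$
Hence $V_k\le(1+\eta_M)J_{\bar w}(F_k,\mu^*)$, which proves the two-sided bound.

By Lemma 3.2, $1\le C_g/C_M\le1/\bar w$. In the mutual model, $C_g/C_M=(1+o(1))/\bar w$. The limit statements now follow from the definition of $\bar w$ and the Fréchet limit $h_{\max}/\kappa_M\Rightarrow\mathsf E^{-1/\alpha}$ [22]. ∎

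### B.4 Proof of Theorem 5.2

The problem is invariant under translation, so assume that $\mu(F)=0$. Put $m=F(|x|^s)=\rho-\rho_F$ and $c=\epsilon^\epsilon/s^s$.

By the first-order condition, the minimizer in $\Phi_w(\Delta)$ has the form $u=w\sigma^2t$, $v=sc\rho_Ft^\epsilon$ for some $t>0$. Substituting gives
$$\frac{\Phi_w(\Delta)}w=\frac{w\sigma^2t^2}2+\epsilon c\rho_Ft^s=t\Delta-\frac{w\sigma^2t^2}2-c\rho_Ft^s.\tag{B.3}$$
Since $u,v\le\Delta$, the quantities $u$, $v$ and $t$ tend to $0$ uniformly in $w$. All $o(\cdot)$ terms below are uniform in $w$.

**Upper bound.** Fix $\xi>0$. If $\sigma>0$, choose a bounded function $\chi$ with
$$F(\chi)=0,\qquad F(x\chi)=1,\qquad F(\chi^2)\le(1+\xi)/\sigma^2.$$
A centered and rescaled truncation of $x$ has these properties. If $\sigma=0$, take $\chi=0$. For small $\Delta$, define
$$b=(1+u\chi)F,\qquad q=(1+\xi)\rho_F^{-1/\epsilon}v^{s/\epsilon},\qquad G=(1-q)b+q\,\delta_{u+v/q}.$$
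Then $b$ is a probability measure with mean $u$, and $G$ has mean $u+v=\Delta$. The central moment of $G$ is at most
$$b(|x-\Delta|^s)+q(v/q)^s=m+o(1)+(1+\xi)^{-\epsilon}\rho_F,$$
which is below $\rho$ for small $\Delta$. Thus $G\in\mathcal C(\Delta)$. Taking $a=(1-q)b$ gives
$$D^\to_w(F,G)\le\mathrm{KL}(F\|b)-w\log(1-q)\le(1+\xi+o(1))\,\Phi_w(\Delta).$$

**A dual inequality.** Let $f_1$ and $f_0$ be measurable and bounded below by a positive constant. Suppose that $f_0$ is bounded and that $f_1=O(1+|x|^s)$. Put $\Gamma=wf_1+(1-w)f_0$, and assume that
$$\Gamma\ge(1-w)\sup f_0\quad\text{everywhere}.\tag{B.4}$$
For any admissible pair $(a,b)$, the nonnegative measures $b-a$ and $G-a$ have equal mass. Therefore
$$w\,a(f_1)+(1-w)\,b(f_0)=a(\Gamma)+(1-w)(b-a)(f_0)\le G(\Gamma).$$
Now apply $\mathrm{KL}(F\|\nu)\ge F(\log f)+1-\nu(f)$ to $(a,f_1)$ and to $(b,f_0)$. With $\omega(z)=z-1-\log z$, we obtain
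$$D_w^\to(F,G)\ge F(\Gamma)-G(\Gamma)-w\,F(\omega(f_1))-(1-w)\,F(\omega(f_0)).\tag{B.5}$$

**Lower bound.** Fix a small $\delta\in(0,1/2)$, and put $\gamma=1-2\delta$. Choose $\delta_0>0$ with $(\rho^{1/s}+\delta_0)^s\le\rho+\delta\rho_F$. Let $G\in\mathcal C(\Delta)$.

If $\mu(G)\ge\delta_0$, then Lemma 3.2 gives $D^\to_w(F,G)\ge wJ_1(F,\delta_0)$. For small $\Delta$, this exceeds $w\rho_F^{-1/\epsilon}\Delta^{s/\epsilon}\ge\Phi_w(\Delta)$. We may therefore assume that $\mu(G)<\delta_0$. Minkowski's inequality then gives $G(|x|^s)\le\rho+\delta\rho_F$.

Write $y=tx$, and define
$$\psi(y)=y-c|y|^s,\qquad\phi(y)=y\,\mathbf 1\{|y|\le\delta\}.$$
The function $\psi$ attains its maximum value $1$ at $y=s/\epsilon$. Take
$$f_0=1-w\gamma\phi(y),\qquad f_1=1-\gamma\psi(y)+(1-w)\gamma\phi(y),\qquad\text{so that}\qquad\Gamma=1-w\gamma\psi(y).$$
The form of $\Gamma$ follows the dual representation of $\mathrm{KL}_{\inf}$ in [9]. Both $f_0$ and $f_1$ are at least $\delta$. Condition (B.4) holds because
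$$(1-w)(1+w\delta)\le1-w\gamma\le\Gamma.$$

The main term in (B.5) satisfies
$$F(\Gamma)-G(\Gamma)\ge w\gamma\big[t\Delta-(1+\delta)c\rho_Ft^s\big].$$

For the error terms, note that
$$|f_1-f_0|=\gamma|\phi-\psi|\le(c+\delta^{-\epsilon})|y|^s,\qquad|\omega'(z)|\le\min\{1,|z-1|\}/\delta\quad\text{for }z\ge\delta.$$
It follows that, for a constant $C$ depending only on $\delta$ and $\epsilon$,
$$\omega(f_1)\le\omega(f_0)+C|y|^s\min\{1,|y|+|y|^s\}.$$
By dominated convergence, the last term has $F$-integral $o(t^s)$. Moreover,
$$\omega(f_0)\le\frac{(f_0-1)^2}{2(1-\delta)}\le\frac{\gamma w^2\phi(y)^2}2 .$$

If $\epsilon\ge1$, then $F(\phi^2)\le\sigma^2t^2$. If $\epsilon<1$, then $\phi^2\le|y|^s\min\{|y|,\delta\}^{2-s}$, and dominated convergence gives $F(\phi^2)=o(t^s)$.

Substituting these estimates into (B.5) and using (B.3) gives, for small $\Delta$,
$$D^\to_w(F,G)\ge\gamma w\Big[t\Delta-\frac{w\sigma^2t^2}2-(1+2\delta)c\rho_Ft^s\Big]\ge\gamma\Big(1-\frac{2\delta}\epsilon\Big)\Phi_w(\Delta).$$
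This bound is uniform in $G$ and $w$. Letting $\delta\to0$ and $\xi\to0$ proves the first claim. The second follows from $J^\leftrightarrow_w=wJ_1^\to$. ∎
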